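# The Critical Surrogate Conditioning for Decentralized Approximate Newton Methods on Locally Strongly Convex Problems Is $(\ln r)^{4/n}$ in Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the Bregman coercivity assumption can be removed from the Decentralized Approximate Newton (DEAN) methods of Wei et al. and from their continuous-time limit, the Zero-Gradient-Sum (ZGS) flow. The local objectives on $\mathbb R^n$ are only required to have minimizers and positive definite, locally Lipschitz Hessians. Suppose the surrogate functions that couple neighboring nodes have condition number $O((\ln r)^\beta)$ on the ball of radius $r$. For every $n\ge3$ and every connected graph, the critical exponent is exactly $4/n$. For each $\beta>4/n$, we construct a smooth problem on which the flow escapes to infinity in finite time and DEAN cycles without consensus for a sequence of step-sizes tending to zero. For $\beta\le4/n$, the flow converges, and DEAN with any sufficiently small common step-size $\alpha$ converges linearly to a consensus within $O(\alpha)$ of the optimum. Finally, we exhibit a logistic regression problem and an admissible surrogate for which DEAN diverges at every step-size in $(0,1]$.

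**Index Terms.** Distributed optimization, second-order methods, local strong convexity, counterexamples.

## I. INTRODUCTION

Estimation and learning over a network often require the nodes to minimize a sum of privately held convex functions. Some of the most common such functions, including the unregularized logistic loss, have positive curvature everywhere but no uniform lower bound on it.

Decentralized second-order methods such as Network Newton [3], ESOM [4], Newton-Raphson Consensus [5], and the ZGS flow [2] were analyzed under global strong convexity. Wei, Qu, Wu, Wang, and Lu [1] introduced the DEAN methods and weakened this requirement to *local* strong convexity. Their results allow each link to carry an arbitrary locally strongly convex *surrogate function*, and show that small step-sizes produce a consensus near the optimum. They need one more hypothesis, namely that a Bregman divergence of each objective is coercive. This hypothesis fails for every logistic regression problem (cf. Remark 1), although logistic regression is the motivating example of [1].

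Earlier work bearing on this gap falls into two groups. The first concerns the limits of decentralized algorithms. Qu and Li [6] and Sundararajan, Van Scoy, and Lessard [7] prove impossibility results for first-order updates with a single state. These results address exactness on strongly convex problems rather than loss of curvature.

The second group concerns convex flows. With quadratic surrogates, the ZGS flow is a gradient flow of the dual objective in a fixed metric, so classical theory applies [8]. Alvarez, Bolte, and Brahic [9] confine a flow to a convex domain by means of a Hessian metric. With general surrogates, the metric of the ZGS flow need be neither fixed nor Hessian. Bolte and Pauwels [10] use convex interpolation to construct bounded, nonconvergent trajectories of several centralized methods. To our knowledge, no previous work identifies when the ZGS flow or DEAN can escape to infinity.

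In this paper, we answer this question in terms of the condition number of the surrogates on the ball of radius $r$. Assume that each objective on $\mathbb R^n$ has a minimizer and a positive definite, locally Lipschitz Hessian, and that the link step-sizes have fixed ratios.

- If the condition number is $O((\ln r)^{4/n})$, the coercivity hypothesis can be deleted. For small step-sizes, DEAN keeps its linear rate and its error of the order of the step-size.
- If $n\ge3$, no larger exponent is possible on any connected graph, even for smooth, globally strongly convex surrogates.
- For logistic regression with $n\ge3$, DEAN can diverge at all small step-sizes with a surrogate that [1] permits.

The paper is organized as follows. Section II states the problem, and Section III develops the geometry of escape. Section IV establishes the threshold, and Section V treats logistic regression. Section VI concludes. The proofs are collected in the appendix.

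### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf x=[x_1;\dots;x_N]$ for a stacked vector, and $\preceq$ for the semidefinite order. The matrix $P$ is the orthogonal projection onto $\{\mathbf x:\sum_ix_i=0\}$, so $P\mathbf x=0$ means consensus. The projection onto a closed convex set $\mathcal K$ is $P_{\mathcal K}$. "Smooth" means $C^\infty$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Symbols introduced in a proof are local to it.

## II. Problem Formulation

### A. Preliminaries

A function is *locally strongly convex* if it is strongly convex on every ball. For a $C^2$ function $f$, this means $\nabla^2f\succ0$ everywhere. In that case $\nabla f$ is a homeomorphism onto an open set. The conjugate $f^*$ is convex and lower semicontinuous, and $y=\nabla f(x)$ implies $f^*(y)=y^Tx-f(x)$ and $x\in\partial f^*(y)$. If $f$ also has a minimizer, then $f(x)\ge c\|x\|-C$.

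### B. Optimization on Networked Systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and neighbor sets $\mathcal N_i$. The nodes seek the minimizer $x^*$ of $\sum_if_i$ on $\mathbb R^n$, and link $\{i,j\}$ carries a surrogate $g_{\{i,j\}}$. The hypotheses of [1] are the following.

**Assumption 1.** Each $f_i$ is $C^2$, has a minimizer $x_i^*$, and has a positive definite, locally Lipschitz Hessian.

**Assumption 2.** Each $g_{\{i,j\}}$ is $C^2$ with a positive definite Hessian.

**Assumption 3.** Each $V_i(x)=f_i(x^*)-f_i(x)-\nabla f_i(x)^T(x^*-x)$ tends to infinity as $\|x\|\to\infty$.

DEAN starts from $x_i^0=x_i^*$ and iterates
$$x_i^{k+1}=x_i^k+\alpha\big(\nabla^2f_i(x_i^k)\big)^{-1}\sum_{j\in\mathcal N_i}\big(\nabla g_{\{i,j\}}(x_j^k)-\nabla g_{\{i,j\}}(x_i^k)\big).\tag{1}$$
Link step-sizes $\alpha w_{\{i,j\}}$ with fixed $w_{\{i,j\}}>0$ are included by rescaling the surrogates. Iteration (1) is the Euler scheme for the ZGS flow [2],
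$$\frac{d}{dt}\nabla f_i(x_i)=\sum_{j\in\mathcal N_i}\big(\nabla g_{\{i,j\}}(x_j)-\nabla g_{\{i,j\}}(x_i)\big),\qquad x_i(0)=x_i^*.\tag{2}$$
Under Assumptions 1 and 2, the vector field for $\mathbf x$ is locally Lipschitz, so (2) has a unique maximal solution.

**Remark 1.** The loss $\ell(u)=\ln(1+e^{-u})$ satisfies $|\ell'|\le1$ and $\ell(u)-u\ell'(u)\ge0$. Hence
$$\ell(u^*)-\ell(u)-\ell'(u)(u^*-u)\le\ell(u^*)+|u^*|.$$
Summing over the samples shows that $V_i$ is bounded for every unregularized logistic objective. Assumption 3 therefore never holds for such objectives.

We drop Assumption 3 and measure the surrogates as follows.

**Definition 1.** The surrogates have *growth exponent* $\beta\ge0$ if, for all $r\ge e$, there are $\gamma(r),\Gamma(r)>0$ with $\Gamma(r)/\gamma(r)\le C(\ln r)^\beta$ and
$$\gamma(r)I_n\preceq\nabla^2g_{\{i,j\}}(x)\preceq\Gamma(r)I_n,\qquad\forall\,\|x\|\le r,\ \forall\{i,j\}\in\mathcal E.$$

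Surrogates with exponent $\beta$ also have every larger exponent. Quadratic surrogates have exponent $0$.

## III. Escape Trajectories

In this section, we describe how the flow (2) can leave every bounded set and what obstructs it.

Let $F(\mathbf x)=\sum_if_i(x_i)$, $\mathbf y=\nabla F(\mathbf x)$, and $\mathbf x^*=[x^*;\dots;x^*]$. Let $V(\mathbf x)=\sum_iV_i(x_i)$ be the Lyapunov function of [2]. Denote by $\mathcal L(\mathbf x)$ the graph Laplacian with matrix weights $\int_0^1\nabla^2g_{\{i,j\}}(x_i+s(x_j-x_i))\,ds$. Along (2),
$$\dot{\mathbf y}=-\mathcal L(\mathbf x)\mathbf x,\qquad\sum_iy_i=0,\qquad\dot V=-\mathbf x^T\mathcal L(\mathbf x)\mathbf x.\tag{3}$$
Without Assumption 3, the decrease of $V$ does not keep $\mathbf y$ away from the boundary of the range of $\nabla F$.

We start with two nodes and one surrogate $g$. Put $\phi=\nabla g(x_1)-\nabla g(x_2)$. Positive definiteness of the Hessians forces $\phi^T\dot x_1<0<\phi^T\dot x_2$ away from consensus. A global version of these inequalities turns out to be sufficient for a pair of curves to be a trajectory.

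**Definition 2.** A pair of smooth maps $\xi,p:[s_0,\infty)\to\mathbb R^n$ is *receding* if $\xi$ is injective, $\xi'$ never vanishes, $\|\xi(s)\|\to\infty$, and some continuous $\eta>0$ satisfies
$$p(s)^T(\xi(t)-\xi(s))\le-\eta(s)\|\xi(t)-\xi(s)\|,\qquad\forall\,t\ge s\ge s_0.\tag{4}$$

**Lemma 1 (Realization by an objective).** *Let $(\xi,p)$ be receding and $s_1>s_0$. There is a locally bounded function $\Lambda\ge1$ with the following property. For every smooth $w>0$ with $-w'/w\ge\Lambda$, there is a smooth $f:\mathbb R^n\to\mathbb R$ with $\nabla^2f\succ0$ everywhere and*
$$\nabla f(\xi(s))=-\int_{s_1}^sw(\tau)p(\tau)\,d\tau,\qquad\forall s\ge s_1.$$

*Proof:* See Appendix A.

Reparametrizing a curve to make convex interpolation possible is an idea used by Durand-Cartagena and Lemenant [11] for gradient flows. Our smoothing step is the gluing method of Richberg [12]; see also Greene and Wu [13].

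Lemma 1 eliminates the objectives from the problem. It remains to find a well-conditioned surrogate that admits two receding curves.

**Lemma 2 (Escape with a nearly quadratic surrogate).** *Let $n\ge3$ and $\beta>4/n$. There are a smooth $g$ with*
$$I_n\preceq\nabla^2g(x)\preceq C\ln^\beta(e+\|x\|)\,I_n\tag{5}$$
*and smooth curves $\xi_1,\xi_2$ on some interval $[s_0,\infty)$ such that:*

1. *With $\phi=\nabla g(\xi_1)-\nabla g(\xi_2)$, the pairs $(\xi_1,\phi)$ and $(\xi_2,-\phi)$ are receding.*
2. *The first coordinates of $\xi_1,\xi_1'$ are positive, and those of $\xi_2,\xi_2'$ are negative.*
3. *Both curves have nonzero curvature at $s_1=s_0+1$.*

*Proof:* See Appendix B.

The following informal count explains the exponent. At distance $r=e^s$, node 1 sweeps the cross-section of a convex funnel, an $(n-2)$-sphere, at angular speed $\lambda$. One sweep takes $\lambda^{-(n-2)}$ units of $s$. To preserve (4), the slope of the funnel must fall by about $\lambda^2$ per sweep. The total fall is finite when $\int\lambda^n\,ds<\infty$. The cosine of the angle between $\phi$ and $x_1-x_2$ is about $\lambda^2$, which calls for a condition number of about $\lambda^{-4}$. The borderline is thus $s^{4/n}$.

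The next lemma shows that no other geometry is more economical.

**Lemma 3 (Angular budget).** *Let $a_j,b_j\in\mathbb R^n$ be unit vectors with $\epsilon_j:=a_j^Tb_j>0$ and $a_l^Tb_j\le\epsilon_l/2$ for all $j<l$. Then $\sum_j\epsilon_j^{n/2}\le C$, where $C$ depends only on $n$.*

*Proof:* See Appendix C.

Its proof uses the displacement along normals at scale $\sqrt\epsilon$ from polytope approximation [14], [15]. It also uses a monotone functional of convex hulls, in the spirit of Manselli and Pucci [16].

**Remark 2.** A two-node example $(f_1,f_2,g)$ transfers to any connected graph. Properly color a spanning tree with colors $1$ and $2$, and let $d_i\ge1$ count the neighbors of $i$ in $\mathcal G$ with the opposite color. Give node $i$ the objective $d_if_1$ or $d_if_2$ according to its color, and put $g$ on every link. In both (1) and (2), each node then follows the two-node trajectory of its color.

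## IV. Convergence Analysis

We first show that the coercivity hypothesis is unnecessary up to and including the exponent $4/n$.

**Theorem 1 (Convergence up to the threshold).** *Let $n\ge1$. Suppose Assumptions 1 and 2 hold and the surrogates have growth exponent $4/n$. Then the flow (2) exists for all $t\ge0$ and converges to $\mathbf x^*$. Moreover, there are problem-dependent $\bar\alpha,c,C>0$ such that, for every $\alpha\in(0,\bar\alpha]$, DEAN converges to a consensus $\tilde{\mathbf x}$ with*
$$\|\mathbf x^k-\tilde{\mathbf x}\|\le Ce^{-c\alpha k}\quad\forall k\ge0,\qquad\|\tilde{\mathbf x}-\mathbf x^*\|\le C\alpha.$$

*Proof:* See Appendix D.

Our main result is that this exponent cannot be increased.

**Theorem 2 (Failure above the threshold).** *Let $n\ge3$, $\beta>4/n$, and let $\mathcal G$ be any connected graph with $N\ge2$. There are smooth objectives satisfying Assumption 1 and a smooth surrogate satisfying (5), common to all links, such that:*

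1. *Under the flow (2), every $\|x_i(t)\|$ tends to infinity in finite time.*
2. *There are step-sizes $\alpha_m\to0$ for which DEAN enters a cycle of period two. On this cycle the nodes are not in consensus and $\|x_i^k\|\ge m$ for every $i$.*

*Proof:* See Appendix E.

The problem in Theorem 2 does not depend on $m$. Thus, without Assumption 3, both the consensus guarantee and the accuracy guarantee of [1, Theorems 1 and 2] fail, no matter how their step-size bounds are reduced. Together, our two theorems give the following equivalence.

**Corollary 1 (Exact critical exponent).** *Fix $n\ge3$, a connected graph with $N\ge2$, and $\beta\ge0$. Consider all problems satisfying Assumptions 1 and 2 whose surrogates have growth exponent $\beta$. The following are equivalent:*

- *$\beta\le4/n$.*
- *On each such problem, the flow (2) exists for all time.*
- *On each such problem, DEAN converges to a consensus for all sufficiently small $\alpha$.*

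The threshold depends on $n$ rather than on the state dimension $nN$. The reason is that the dual objective is separable, so Lemma 3 applies one node at a time.

### A. Comparison with Existing Results

Table I places these results beside the known guarantees.

**Table I.** Guarantees and counterexamples.

| Result | Objectives | Surrogates | Conclusion |
|---|---|---|---|
| [2] | Assumption 1, globally strongly convex | Assumption 2 | flow converges |
| [1] | Assumptions 1 and 3 | Assumption 2 | near-optimal consensus for small steps |
| Theorem 1 | Assumption 1 | exponent $4/n$ | both of the above |
| Theorem 2, $n\ge3$ | Assumption 1, smooth | any given exponent above $4/n$ | blow-up and cycling can occur |
| Theorem 3, $n\ge3$ | logistic | Assumption 2, analytic | divergence can occur for all $\alpha\le1$ |

The analysis in [1] gives explicit step-size bounds and allows arbitrary ratios among the link step-sizes. Theorem 1 covers more objectives, but its constants are not explicit and depend on those ratios.

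## V. A Logistic Regression Example

By Theorem 1, DEAN with quadratic surrogates and small steps is valid for logistic regression whenever the local objectives satisfy Assumption 1. We now show that the free choice of surrogates does not extend to this problem class.

Write $x=(a,b,\tau)\in\mathbb R^3$ and let $\ell(u)=4\ln(1+e^{-u})+\ln(1+e^u)$. Define
$$f_1(a,b,\tau)=\ell(a)+2000\,\ell(b)+2000\,\ell(\tau),\qquad f_2(a,b,\tau)=f_1(b,a,-\tau),$$
$$g(a,b,\tau)=\int_0^1\Big(e^{\tau-s(2a+b)}+e^{-\tau-s(a+2b)}\Big)ds.\tag{6}$$
Both objectives are logistic losses whose feature vectors are coordinate vectors, and both satisfy Assumption 1. The surrogate is real-analytic. It satisfies Assumption 2 because the linear forms in its exponents span $\mathbb R^3$.

**Theorem 3 (Divergence on logistic regression).** *For the two-node problem (6) and every $\alpha\in(0,1]$, DEAN satisfies*
$$\|x_i^k\|\ge(1+\alpha/135)^k\quad(i=1,2),\qquad\|x_1^k-x_2^k\|\to\infty.$$
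*Logistic examples with the same divergence exist for every $n\ge3$ and every connected graph with $N\ge2$.*

*Proof:* See Appendix F.

## VI. Conclusion

We have shown that, for $n\ge3$, the Bregman coercivity hypothesis of DEAN can be dropped for all surrogates of growth exponent $\beta$ exactly when $\beta\le4/n$. Logistic regression violates that hypothesis. It is nevertheless handled by well-conditioned surrogates, while other admissible surrogates can make the method diverge. We have not determined the threshold for $n=2$, nor whether the choice $g_{\{i,j\}}=f_i+f_j$ is always safe. Theorem 2 gives failure along a sequence of step-sizes, and we do not know whether (5) permits failure at every small step-size.

## Appendix

### A. Proof of Lemma 1

*Step 1: Choice of the weight.* Put $\psi(t,\tau)=p(\tau)^T(\xi(t)-\xi(\tau))$. Choose a smooth nondecreasing $B\ge1$ with
$$B(\tau)\ge\|p(\tau)\|\big(1+2\max_{t\le\tau}\|\xi(t)\|\big).$$
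By (4), $\partial_\tau\psi(t,t)=-p(t)^T\xi'(t)>0$. Hence, for each integer $m\ge0$, there are $c_m>0$ and $\epsilon_m\in(0,1)$ such that
$$\psi(t,\tau)\ge c_m(\tau-t)\quad\text{for }t\in[s_0+m,s_0+m+1],\ \tau\in[t,t+\epsilon_m].$$
Set $\Lambda_m=1+2B(s_0+m+2)/(c_m\epsilon_m^2)$ and $\Lambda(s)=B'(s)/B(s)+\max_{m\le s-s_0}\Lambda_m$.

If $-w'/w\ge\Lambda$, then $w$ decreases and $wB$ is integrable. For $t$ as above,
$$\int_{t+\epsilon_m}^\infty w|\psi|\,d\tau\le\frac{(wB)(t+\epsilon_m)}{\Lambda_m}<\frac{c_m\epsilon_m^2}{2}w(t+\epsilon_m)\le\int_t^{t+\epsilon_m}w\psi\,d\tau.$$
Consequently,
$$\int_t^sw(\tau)\psi(t,\tau)\,d\tau>0,\qquad t<s\le\infty.\tag{7}$$

*Step 2: Supporting functions.* Define
$$A_s(x)=\int_s^\infty w(\tau)p(\tau)^T(x-\xi(\tau))\,d\tau,\qquad\varphi(t)=A_t(\xi(t)),$$
$$D(t,s)=\varphi(t)-A_s(\xi(t))=\int_t^sw(\tau)\psi(t,\tau)\,d\tau.$$
By (7), $\varphi>0$, and $D(t,s)>0$ for $t<s$. For $t>s$, (4) gives
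$$D(t,s)\ge\int_s^tw(\tau)\eta(\tau)\|\xi(t)-\xi(\tau)\|\,d\tau>0.\tag{8}$$

Let $\zeta(v)=\sqrt{1+\|v\|^2}-1$, and consider the ratio $D(t,s)/\zeta(\xi(t)-\xi(s))$. It extends continuously to the diagonal, with value $-wp^T\xi'/\|\xi'\|^2>0$. By (8), it stays away from zero as $t\to\infty$, uniformly for bounded $s$. We may therefore choose a smooth $\delta>0$ with
$$\delta(s)\zeta(\xi(t)-\xi(s))\le\tfrac12D(t,s)\quad\forall s,t,\qquad\delta(s)(1+\|\xi(s)\|)\to0.$$
The functions $M_s(x)=A_s(x)+\delta(s)\zeta(x-\xi(s))$ have positive definite Hessians and tend to zero locally uniformly as $s\to\infty$. They satisfy
$$M_s(\xi(t))\le\varphi(t)-\tfrac12D(t,s),\quad\text{with equality at }s=t.\tag{9}$$

Next, take a basis $u_1,\dots,u_n$ of $\mathbb R^n$ within distance $\eta(s_0)/2$ of $p(s_0)$. By (4), $u_j^T\xi(t)\to-\infty$. Choose a smooth $\chi>0$ with $\chi''>0$, so small and so rapidly decaying at $-\infty$ that $q(x)=\sum_j\chi(u_j^Tx)$ satisfies $q(\xi(t))<\varphi(t)$ for all $t$. Such a $\chi$ is obtained by integrating a sufficiently small positive function twice from $-\infty$.

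Set $f_0=\max\{q,\sup_sM_s\}$. Since $q>0$, only a bounded range of $s$ contributes on any ball. Thus $f_0$ is finite and locally strongly convex. For $t\ge s_1$, (9) shows that $s\mapsto M_s(\xi(t))$ has a unique, nondegenerate, interior maximum at $s=t$, whose value exceeds $q(\xi(t))$. By the implicit function theorem, $f_0$ is smooth near the closed set $E=\xi([s_1,\infty))$, and
$$\nabla f_0(\xi(t))=\nabla M_t(\xi(t))=\int_t^\infty wp\,d\tau.$$

*Step 3: Smoothing.* Let $\Sigma$ be the closed set of points near which $f_0$ is not smooth. Take a locally finite family of open balls $U_m$ with closures disjoint from $E$. Take cutoffs $\chi_m\in C_c^\infty(U_m;[0,1])$, choosing both so that the sets $\{\chi_m=1\}$ cover $\Sigma$.

Choose $\kappa_m>0$ small, and then a mollification $\hat f_m$ of $f_0$ within $\kappa_m$ of $f_0$ on $U_m$, so that
$$h_m=\hat f_m+3\kappa_m(2\chi_m-1)$$
is strongly convex on $U_m$. Let $Z_m$ be independent random variables with smooth densities supported in $[-\kappa_m,\kappa_m]$. Define
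$$\tilde f(x)=\mathbb E\max\Big\{f_0(x),\ \max_{m:\,x\in U_m}\big(h_m(x)+Z_m\big)\Big\}.$$

The $m$th term is inactive wherever $\chi_m=0$. Locally, $\tilde f$ is therefore an average of maxima of finitely many uniformly strongly convex functions, so it is locally strongly convex. Averaging over the $Z_m$ makes $\tilde f$ a smooth function of the values $f_0(x)$ and $h_m(x)$. Near $\Sigma$, the term $f_0$ is inactive. Hence $\tilde f$ is smooth everywhere, and it equals $f_0$ near $E$. The function $f(x)=\tilde f(x)-x^T\int_{s_1}^\infty wp\,d\tau$ has the required properties. ∎

### B. Proof of Lemma 2

Since $4/n<2$, we may assume $\beta<2$. Put $d=n-2$ and fix
$$1/n<\mu<\min\{\beta/4,\,1/d\},\qquad\epsilon=(\mu n-1)/2,\qquad\lambda=\lambda(s)=s^{-\mu}.$$
All estimates below are for sufficiently large $s$.

*Step 1: A slowly sweeping curve.* We construct a smooth curve $\omega$ on the unit sphere of $\mathbb R^{n-1}$ such that
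$$\|\omega'(s)\|+\|\omega''(s)\|\le C_0\lambda,\qquad\|\omega(t)-\omega(s)\|\ge c_0\lambda\min\{1,t-s\}\ \text{ if }0\le t-s\le c_0\lambda^{-d}.\tag{10}$$

First build a polygonal path in $\mathbb R\times[0,1]^{d-1}$, in stages. Let $M_j=2\lceil j^{\mu/(1-\mu d)}\rceil$. Stage $j$ starts at a corner of the left face of the cube $[2j,2j+1]\times[0,1]^{d-1}$. It scans the grid of mesh $1/M_j$ back and forth, visiting each grid point once. Since $M_j$ is even, induction on $d$ shows that the scan ends at the opposite corner. The stage then takes $M_j$ equal steps along the first axis to reach the next cube.

Traverse one edge per unit of $s$. Stage $j$ has duration $\asymp M_j^d$ and begins at $s\asymp j^{1/(1-\mu d)}$, so its mesh is $\asymp\lambda(s)$. If $t-s\le c\lambda^{-d}$, then $[s-1,t+1]$ meets at most two stages. Within these, nonadjacent edges are at least $c\lambda$ apart, and consecutive edges have equal or orthogonal directions. The polygon thus satisfies the separation bound in (10).

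Mollify it with a kernel supported in $[-\kappa,\kappa]$, for a small fixed $\kappa<1/4$. The first two derivatives are then $O(\lambda)$. Points move by $O(\kappa\lambda)$, which preserves the separation for $t-s\ge1/2$. For $t-s\le1/2$, at most two consecutive edges are involved. The velocity has a component of at least $c\lambda$ along the sum of their directions, so the separation holds here too.

Finally, compose with the map
$$u\mapsto\frac{(\cos u_1,\sin u_1,u_2,\dots,u_d)}{\|(\cos u_1,\sin u_1,u_2,\dots,u_d)\|}.$$
On our strip, it has bounded derivatives and is bi-Lipschitz on pairs whose first coordinates differ by at most $4$. This proves (10).

*Step 2: The surrogate.* Let $\sigma(s)=2+s^{-\epsilon}$ for $s\ge1$ and $\sigma(s)=3$ otherwise. The function $\varrho(z)=\int_0^z\sigma(\ln u)\,du$ is concave, so
$$\mathcal K=\{(z,v)\in[0,\infty)\times\mathbb R^{n-1}:\|v\|\le\varrho(z)\}$$
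is a closed convex set containing $0$. For a unit vector $\theta$, the point $X(s,\theta)=(e^s,\varrho(e^s)\theta)$ lies on its boundary and has outer normal $\nu(s,\theta)=(-\sigma(s),\theta)$.

Define
$$g_0(x)=\tfrac12\|x\|^2+\int_0^{\operatorname{dist}(x,\mathcal K)}u\ln^\beta(e+u)\,du.$$
This function is $1$-strongly convex, and
$$\nabla g_0(x)=x+\ln^\beta\big(e+\operatorname{dist}(x,\mathcal K)\big)\,(x-P_{\mathcal K}x).$$
Since $x\mapsto x-P_{\mathcal K}x$ is nonexpansive, $\nabla g_0$ is $C\ln^\beta(e+r)$-Lipschitz on the ball of radius $r$. Let $g$ be a mollification of $g_0$ at scale one. Then (5) holds and $\|\nabla g(x)-\nabla g_0(x)\|\le C\ln^\beta(e+\|x\|)$.

*Step 3: The curves.* Put $a(s)=e^ss^{-\beta/2}$ and $\hat s=s-\beta\ln s$. For a small constant $\Delta>0$ chosen below, let
$$\xi_1(s)=X(s,\omega(s))+2a(s)\,\nu(s,\omega(s)),$$
$$\xi_2(s)=X(\hat s,\omega(s+\Delta))+a(s)\,\nu(\hat s,\omega(s+\Delta)).$$
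Differentiation gives
$$\xi_1'(s)=e^s\big[(1,2\omega(s))+o(1)\big],\qquad\xi_2'(s)=a(s)\big[(-2,\omega(s))+o(1)\big].\tag{11}$$
This yields property 2, injectivity, and $\|\xi_i\|\to\infty$.

The first summand of each $\xi_i$ is its projection onto $\mathcal K$, and $\ln(e+\operatorname{dist}(\xi_i,\mathcal K))=s+O(\ln s)$. Also $\sigma(\hat s)-\sigma(s)=O(\ln s/s)$. Writing $b=\omega(s+\Delta)-\omega(s)$ and using $\beta<2$, we obtain
$$\hat\phi(s):=e^{-s}s^{-\beta/2}\phi(s)=p(s)+O(s^{-\beta/2}),\qquad p(s)=(-\sigma(s),\ \omega(s)-b).\tag{12}$$
In particular, $\hat\phi(s)=(-2,\omega(s))+o(1)$. By (11), for $t\ge s$,
$$\hat\phi(s)^T\xi_2'(t)\ge(3-o(1))\,a(t)\ge\|\xi_2'(t)\|.$$
Integrating in $t$ shows that $(\xi_2,-\phi)$ is receding.

*Step 4: The first curve recedes.* For $t\ge s$, put $v=\omega(t)-\omega(s)$, $X_t=X(t,\omega(t))$, and $\varrho_t=\varrho(e^t)$. Since $\omega(s)^Tv=-\|v\|^2/2$ and $\omega(s)^Tb=-\|b\|^2/2$,
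$$Q:=p(s)^T(X_t-X_s)=-G+\tfrac12\|b\|^2(\varrho_t-\varrho_s)-\varrho_t\big(\tfrac12\|v\|^2+b^Tv\big),$$
where $G=\int_s^t(\sigma(s)-\sigma(\tau))e^\tau d\tau\ge0$. We have
$$2e^t\le\varrho_t\le3e^t,\qquad\varrho_t-\varrho_s\le3(e^t-e^s),\qquad\|b\|\le C_0\Delta\lambda.$$
By (10), there are $h_0\in(0,1)$ and $c_1>0$ such that $\omega'(\tau_1)^T\omega'(\tau_2)\ge c_1\lambda^2$ for $\tau_1,\tau_2\in[s,s+h_0]$. Fix
$$\Delta=\min\{h_0,\ c_1/C_0^2,\ c_0h_0/(4C_0)\}.$$
There are three cases.

- If $t-s\le h_0$, then $b^Tv\ge c_1\Delta(t-s)\lambda^2$. Since $(t-s)e^t\ge e^t-e^s$,
$$Q\le\big(\tfrac32C_0^2\Delta^2-2c_1\Delta\big)\lambda^2(e^t-e^s)\le-\tfrac12c_1\Delta\lambda^2(e^t-e^s).$$
- If $h_0\le t-s\le c_0\lambda^{-d}$, then $\|v\|\ge c_0h_0\lambda\ge4\|b\|$. Hence $Q\le(\tfrac3{32}-\tfrac12)e^t\|v\|^2$.
- If $t-s\ge c_0\lambda^{-d}$, then $Q\le-G+3e^t\|b\|^2$. Since $\mu d<1$,
$$G\ge\tfrac12e^t\big(\sigma(s)-\sigma(t-1)\big)\ge c\,e^ts^{\mu d-1-\epsilon}=c\,e^t\lambda^2s^{\epsilon},$$
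which dominates $3e^t\|b\|^2$.

In every case, $Q\le-c\lambda^2(e^t-e^s)$.

The derivative of $\xi_1(t)-X_t$ is $O(e^tt^{-\beta/2})$, and $\|\xi_1(t)-\xi_1(s)\|\le C(e^t-e^s)$. Together with (12), this gives
$$\hat\phi(s)^T(\xi_1(t)-\xi_1(s))\le\big(-c\lambda^2+Cs^{-\beta/2}\big)(e^t-e^s).$$
Because $2\mu<\beta/2$, the pair $(\xi_1,\phi)$ is receding once $s_0$ is large.

Finally, properties 1 and 2 survive sufficiently $C^1$-small perturbations of the curves supported in $[s_0,s_0+2]$. Indeed, for $s$ in this interval, $\eta(s)\ge c$ and $\|\xi_i(t)-\xi_i(s)\|\ge c\min\{1,t-s\}$, while nothing changes for larger $s$. Such a perturbation can make both curvatures nonzero at $s_1$, giving property 3. ∎

### C. Proof of Lemma 3

Let $\mathcal D_l=\operatorname{conv}\{0,b_1,\dots,b_{l-1}\}$ and
$$W_l=\int_{\|p\|\le4}\operatorname{dist}(p,\mathcal D_l)^2\,dp.$$
The integrand is nonincreasing in $l$. Let $S_l$ be the set of points
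$$p=\theta b_l+\tau a_l+u,\qquad\theta\in[\tfrac34,1],\quad\tau\in[1,2],\quad\|u\|\le\tfrac12\sqrt{\epsilon_l}.$$
For such a point and any $q\in\mathcal D_l$, the vector $z=\theta b_l-q$ satisfies $a_l^Tz\ge\epsilon_l/4$. Therefore
$$\|p-q\|^2-\|p-\theta b_l\|^2=2\tau a_l^Tz+2u^Tz+\|z\|^2\ge\frac{\epsilon_l}2-\|u\|^2\ge\frac{\epsilon_l}4.$$
Since $\theta b_l\in\mathcal D_{l+1}$, we get $W_l-W_{l+1}\ge\epsilon_l\operatorname{vol}(S_l)/4$.

If $\epsilon_l\le1/2$, then $S_l$ contains the product of a parallelogram of area at least $\sqrt3/8$ and an orthogonal $(n-2)$-ball of radius $\sqrt{\epsilon_l}/2$. If $\epsilon_l>1/2$, it contains a ball of radius $1/3$. In both cases, $\operatorname{vol}(S_l)\ge c\,\epsilon_l^{(n-2)/2}$. Summing over $l$ gives $c\sum_l\epsilon_l^{n/2}\le W_1$. ∎

### D. Proof of Theorem 1

*Step 1: Nonconvergence implies escape.* Let $[0,T)$ be the maximal interval of (2), and suppose $\mathbf x(t)\not\to\mathbf x^*$ as $t\uparrow T$. The function $V$ vanishes only at $\mathbf x^*$ and is nonincreasing along the flow. A trajectory coming arbitrarily close to $\mathbf x^*$ would therefore converge to it. Hence ours stays outside a neighborhood of $\mathbf x^*$.

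For a unit vector $u$, convexity gives $y_i^Tu\le f_i(x^*+u)-f_i(x^*)+V_i(x_i)$. Thus $\mathbf y$ is bounded. In addition,
$$\mathbf y^TP\mathbf x=\mathbf y^T\mathbf x\ge F(\mathbf x)-F(0)\ge c\|\mathbf x\|-C.$$
The only consensus with zero gradient sum is $\mathbf x^*$. Using compactness for bounded $\mathbf x$, we conclude that $\|P\mathbf x(t)\|\ge c\,r(t)$, where $r(t)=e^2+\|\mathbf x(t)\|$.

Connectivity gives $c\gamma(r)P\preceq\mathcal L(\mathbf x)\preceq C\Gamma(r)P$. By (3), $\|\dot{\mathbf y}\|^2\le C\Gamma(r)|\dot V|$ and $c\gamma(r)\|P\mathbf x\|^2\le|\dot V|$. Multiplying these inequalities yields
$$-\dot V\ge h(r)\|\dot{\mathbf y}\|,\qquad h(r):=c\,r(\ln r)^{-2/n}.\tag{13}$$
The function $h$ increases to infinity on $[e^2,\infty)$. Hence $\mathbf y$ has finite length and converges to some $\bar{\mathbf y}$.

If $\mathbf x(t)$ had a finite accumulation point as $t\uparrow T$, it would converge to that point, because $\nabla F$ is a homeomorphism onto an open set. Then $T=\infty$ and $\dot V$ would have a negative limit, which is impossible. Therefore $r(t)\to\infty$.

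*Step 2: Nodewise inequalities.* The values $f_i^*(y_i)=V_i(x_i)-f_i(x^*)+y_i^Tx^*$ are bounded, so $f_i^*(\bar y_i)$ is finite. Define
$$z_i=y_i-\bar y_i,\qquad v_i=f_i^*(y_i)-f_i^*(\bar y_i),\qquad v=\sum_iv_i,\qquad m=\max_ix_i^Tz_i.$$
The function $v$ differs from $V$ by a constant, so it strictly decreases. Its limit is nonnegative by lower semicontinuity. Since $x_i\in\partial f_i^*(y_i)$, we have $v_i\le x_i^Tz_i\le m$. Hence $0<v\le Nm$ and $-v_i\le(N-1)m$.

For $t'<t$, the subgradient inequality at $y_i(t)$ now gives
$$x_i(t)^Tz_i(t')\le x_i(t)^Tz_i(t)+v_i(t')-v_i(t)\le m(t')+Nm(t).\tag{14}$$

*Step 3: Selection of scales.* Pick $r_1>r(0)$ with $h(r_1)\ge e$. Given $r_j$, let $t_j$ be the last time at which $r(t)=r_j$. Integrating (13) from $t_j$ gives
$$\|z_i(t_j)\|\le v(t_j)/h(r_j),\qquad\forall i.\tag{15}$$
Let node $i_j$ attain $m_j:=m(t_j)$. Let $a_j$ and $b_j$ be the unit vectors along $x_{i_j}(t_j)$ and $z_{i_j}(t_j)$, and put $\epsilon_j=a_j^Tb_j$. By (15) and $v\le Nm$, we have $\epsilon_j\ge h(r_j)/(Nr_j)$. Define $r_{j+1}$ by
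$$h(r_{j+1})=2N(N+1)\,\epsilon_jr_j\ \ge\ 2h(r_j).\tag{16}$$

Suppose $j<l$ and $i_j=i_l=i$. Using (14), (15), and $\|z_i(t_j)\|\ge m_j/(\epsilon_jr_j)$,
$$\frac{a_l^Tb_j}{\epsilon_l}=\frac{x_i(t_l)^Tz_i(t_j)}{m_l}\cdot\frac{\|z_i(t_l)\|}{\|z_i(t_j)\|}\le\Big(\frac{v(t_l)}{m_l}+N\frac{v(t_l)}{m_j}\Big)\frac{\epsilon_jr_j}{h(r_l)}\le\frac12.$$
The last inequality uses (16) and $v(t_l)\le N\min\{m_l,m_j\}$. Applying Lemma 3 to each node separately gives $\sum_j\epsilon_j^{n/2}<\infty$.

Put $u_j=\ln h(r_j)\ge1$. By (16) and the inequality $\ln z\le\frac2nz^{n/2}$,
$$u_{j+1}-u_j=\ln\big(C\epsilon_j(\ln r_j)^{2/n}\big)\le C\epsilon_j^{n/2}\ln r_j\le C\epsilon_j^{n/2}u_j.$$
Thus $(u_j)$ is bounded, whereas (16) gives $u_{j+1}\ge u_j+\ln2$. This contradiction proves $\mathbf x(t)\to\mathbf x^*$, and hence $T=\infty$.

*Step 4: The discrete iteration.* Let $\mathcal L_*=\mathcal L(\mathbf x^*)$ and $\rho(\mathbf x)=(\mathbf x^T\mathcal L_*\mathbf x)^{1/2}\asymp\|P\mathbf x\|$. Iteration (1) reads
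$$\mathbf x^{k+1}-\mathbf x^k=-\alpha\big(\nabla^2F(\mathbf x^k)\big)^{-1}\mathcal L(\mathbf x^k)P\mathbf x^k.$$
The matrix $\mathcal L_*(\nabla^2F(\mathbf x^*))^{-1}\mathcal L_*$ is positive definite on the range of $P$. Expand $\rho^2$ and use continuity. This gives a ball $U$ around $\mathbf x^*$ such that, for all small $\alpha$ and $\mathbf x^k\in U$,
$$\rho(\mathbf x^{k+1})\le(1-c\alpha)\rho(\mathbf x^k),\qquad\|\mathbf x^{k+1}-\mathbf x^k\|\le C\alpha\rho(\mathbf x^k).$$
While the iterates remain in $U$, their total displacement after step $k$ is at most $C\rho(\mathbf x^k)$. Hence there is a smaller concentric ball $U'$, independent of $\alpha$, from which they never leave $U$.

The flow enters the interior of $U'$ at a finite time. Euler's method converges uniformly on bounded time intervals, so for small $\alpha$ the iterates reach $U'$ within $C/\alpha$ steps while staying in a fixed compact set. It follows that
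$$\|\mathbf x^{k+1}-\mathbf x^k\|\le C\alpha e^{-c\alpha k},\qquad\forall k\ge0.$$
This proves the stated convergence to a limit $\tilde{\mathbf x}$, which is a consensus $[\tilde x;\dots;\tilde x]$ because $\rho(\mathbf x^k)\to0$.

Finally, as observed in [1], $\sum_i\nabla^2f_i(x_i^k)(x_i^{k+1}-x_i^k)=0$. Since the initial gradients vanish and the Hessians are locally Lipschitz,
$$\Big\|\sum_i\nabla f_i(\tilde x)\Big\|\le C\sum_k\|\mathbf x^{k+1}-\mathbf x^k\|^2\le C\alpha.$$
Local strong convexity gives $\|\tilde x-x^*\|\le C\alpha$. ∎

### E. Proof of Theorem 2

By Remark 2, it suffices to treat two nodes.

*Step 1: Finite-time escape.* Take $g,\xi_1,\xi_2$ from Lemma 2. Apply Lemma 1 to $(\xi_1,\phi)$ and $(\xi_2,-\phi)$ with a common weight $w$. This gives smooth $f_1,f_2$ with positive definite Hessians and
$$\nabla f_1(\xi_1(s))=-\nabla f_2(\xi_2(s))=-\int_{s_1}^sw\phi\,d\tau.$$
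Their minimizers are $\xi_1(s_1)$ and $\xi_2(s_1)$. In the time variable $t=\int_{s_1}^sw$, the two curves solve (2). They reach infinity at time $T=\int_{s_1}^\infty w<\infty$.

To obtain part 2, we modify each $f_i$ in small balls disjoint from $E_i=\xi_i([s_1,\infty))$. This changes neither the minimizers nor the flow.

*Step 2: Prescribing one Hessian.* Let $f$ be smooth with $\nabla^2f\succ0$. Its Hessian at a point $z$ can be changed to any $H\succ0$ within an arbitrarily small ball, keeping positive definiteness. To see this, take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and add
$$\tfrac12\,\chi\big(\kappa\ln(\|x-z\|/\rho)\big)\,(x-z)^T\big(H-\nabla^2f(z)\big)(x-z).$$
On the ball of radius $\rho$, the new Hessian is $(1-\chi)\nabla^2f(z)+\chi H+O(\kappa+\rho)$. It is positive definite when $\kappa$ and $\rho$ are small.

*Step 3: Creating a cycle.* Suppose $\alpha_1,\dots,\alpha_{m-1}$ have been treated. Their orbits are finite sets, and finitely many closed balls have been used. Choose $R\ge m$ larger than the norm of every point in these orbits and balls. Choose $T_m<T$ with $\|x_i(T_m)\|>R+2$ for $i=1,2$.

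Take $\alpha=\alpha_m<1/m$ sufficiently small and set $K=\lfloor T_m/\alpha\rfloor$. Convergence of Euler's method and Lemma 2 ensure the following.

- We have $\|x_i^K\|>R+1$.
- For $k\le K$, the first coordinate of $x_1^k$ is positive and strictly increasing, and that of $x_2^k$ is negative and strictly decreasing.
- The Jacobian of the update map is $I+O(\alpha)$, and hence invertible, at these iterates.
- The point $x_i^1$ is close to $\xi_i(s_1)$, distinct from it, and on the tangent line there. By property 3, it is outside $E_i$. It also avoids the earlier orbits and balls of node $i$.

Choose a small ball around $x_i^1$ that avoids $E_i$, the other iterates up to step $K$, and the earlier orbits and balls of node $i$. In it, add to $f_i$ a fixed cutoff times a small quadratic form centered at $x_i^1$. For $u\ne0$, the map $H\mapsto H^{-1}u$ on positive definite matrices is a submersion. As the two quadratic forms vary near zero, $\mathbf x^2$ therefore fills a neighborhood of its original value. By invertibility of the Jacobians, so does $\mathbf x^K$.

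The curves $E_i$ have empty interior. We can thus arrange $z_i:=x_i^K\notin E_i$ for both $i$, using perturbations of $C^m$ norm at most $2^{-m}$ that preserve positive definiteness and the properties above. The signs of the first coordinates also give $z_1\notin E_2$ and $z_2\notin E_1$.

Now apply Step 2 around $z_1$ and $z_2$, in disjoint balls of radius less than one. Choose them to avoid both curves, all preceding iterates, and all balls used so far. For $i=1,2$, prescribe
$$\nabla^2f_i(z_1)=\nabla^2f_i(z_2)=\alpha_m\int_0^1\nabla^2g\big(z_2+s(z_1-z_2)\big)\,ds.$$
Iteration (1) then maps $(z_1,z_2)$ to $(z_2,z_1)$ and back. This is the required cycle.

*Step 4: Passage to the limit.* The small perturbations are summable in every $C^k$ norm, and the supports of the other perturbations tend to infinity. The limiting objectives are therefore smooth. For each node, all supports are disjoint, so the limiting Hessian at any point equals its value at a finite stage and is positive definite. Later stages do not affect earlier orbits or the curves $E_i$. Both parts of the theorem thus hold for the limiting objectives. ∎

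### F. Proof of Theorem 3

Let $S(a,b,\tau)=(b,a,-\tau)$. Since $f_2=f_1\circ S$ and $g=g\circ S$, we have $x_2^k=Sx_1^k$ for all $k$. Write $x_1^k=(a_k,b_k,\tau_k)$. The minimizer of $\ell$ is $\ln4$, so $a_0=b_0=\tau_0=\ln4$.

Put $u_1=2a+b$, $u_2=a+2b$, $h(u)=\int_0^1e^{-su}ds$, and $m(u)=\int_0^1se^{-su}ds$. Then $\nabla g(x)-\nabla g(Sx)=(-J,J,Z)$, where
$$J=e^\tau m(u_1)-e^{-\tau}m(u_2),\qquad Z=2\big(e^\tau h(u_1)-e^{-\tau}h(u_2)\big).$$
The update of node 1 is
$$a^+=a+\frac{\alpha J}{\ell''(a)},\qquad b^+=b-\frac{\alpha J}{2000\,\ell''(b)},\qquad\tau^+=\tau-\frac{\alpha Z}{2000\,\ell''(\tau)}.$$

Consider the region $\mathcal R=\{a\ge\ln4,\ b,\tau\in[\ln3,\ln4]\}$. There, $2\le u_2\le u_1\le2u_2$ and $2a\le u_1\le3a$. The functions $uh(u)$ and $u^2m(u)$ are increasing and at most $1$ for $u>0$, and $u^2m(u)\ge1/2$ for $u\ge2$. Hence $h(u_2)\le2h(u_1)$ and $m(u_2)\le4m(u_1)$. Since $3\le e^\tau\le4$,
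$$\frac1{18a^2}\le J\le\frac1{a^2},\qquad0\le Z\le\frac4a.$$

We also have $\ell''(a)\le5e^{-a}$, $e^a\ge\frac23a^3$, and $\ell''\ge4/5$ on $[\ln3,\ln4]$. Thus, in $\mathcal R$,
$$a^+\ge\Big(1+\frac\alpha{135}\Big)a,\qquad0\le b-b^+\le\frac\alpha{400a},\qquad0\le\tau-\tau^+\le\frac\alpha{400a}.$$
Over any initial run of steps taken from $\mathcal R$, the total decrease of $b$, and likewise of $\tau$, is at most
$$\frac{\alpha}{400\ln4}\sum_{k\ge0}\Big(1+\frac\alpha{135}\Big)^{-k}=\frac{135+\alpha}{400\ln4}<\frac14<\ln\frac43.$$
By induction, the iterates never leave $\mathcal R$. Therefore $a_k\ge(1+\alpha/135)^k$ and $\|x_1^k-x_2^k\|\ge a_k-\ln4\to\infty$.

For $n>3$, add $\ell(u)$ to both objectives and $u^2/2$ to $g$ in each extra coordinate $u$. These coordinates start in agreement and never move. Remark 2 extends the example to any connected graph, and its integer scaling only repeats training samples. ∎
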